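\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\I}{\mathrm{I}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\ISA}{\mathrm{ISA}}
\newcommand{\ISAp}{\mathrm{ISA}^{\mathrm{p}}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On the Detection Criterion for Markov Decision Processes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a single state-action sequence identifies which of two finite Markov decision processes (MDPs) produced it. Duan, Savas, Yan, Xu, and Topcu showed that the probability of error under a policy tends to zero exactly when, in a mixture of the two models called the informative MDP, the policy almost surely uses informative state-action pairs infinitely often. We give a short and self-contained proof of this theorem for all history-dependent randomized policies. We factor the product of the two transition kernels into an arithmetic mean and a harmonic mean. The first is the kernel of the informative MDP, and the second loses mass at every informative pair. A single chain of inequalities then gives both necessity and sufficiency, together with error bounds at every finite time.
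\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
A controller acts on a system that follows one of two known Markov decision processes (MDPs), and it must infer which one from the states and actions it observes. A policy achieves asymptotically perfect detection (APD) if the probability of a wrong inference tends to zero with time. The main theorem of Duan, Savas, Yan, Xu, and Topcu \cite[Theorem 1]{DSYXT} characterizes these policies by a recurrence condition in a single MDP, the informative MDP. Their synthesis algorithms rest on this characterization.

The theorem involves three probability measures. Detection concerns the two candidate models, whereas the recurrence condition concerns the informative MDP, whose law on infinite histories can be singular with respect to both. Our aim is to connect the three by a direct computation on finite histories.

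\paragraph*{Literature review}
Three lines of earlier work bear on the proof.

\textbf{Detection of MDPs}: The authors in \cite[Appendix A]{DSYXT} prove sufficiency by constructing an event that separates the two models. They divide the informative pairs into five classes and decompose the infinite histories accordingly. The construction uses the strong law of large numbers, de Alfaro's theorem on end components \cite{dA}, Kakutani's characterization of orthogonal measures \cite{Kak}, and a lemma that transfers the recurrence condition among the three measures. Necessity takes a separate conditioning argument. We know of no other published proof of the theorem. The uncontrolled case of two Markov chains is treated in \cite{Kaz} through the Bhattacharyya coefficient.

\textbf{Multiple-environment MDPs}: The authors in \cite{RS} redirect transitions that exist in only one model to absorbing states, and they learn the model inside an end component by sampling and Hoeffding's inequality. More recently, the authors in \cite[Theorem 5]{BR} show that, under any policy, it is unlikely that many distinguishing pairs are used while no posterior probability becomes small. Their proof adapts Hoeffding's argument to dependent log-likelihood ratios. These estimates concern sufficiency, and they are stated under the candidate models.

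\textbf{Hellinger integrals}: The idea that one-step discrepancies accumulate to make two measures singular goes back to \cite{Kak}. The authors in \cite{KLS79} extend it by martingale methods to dependent observations under local absolute continuity. Quantitative versions appear in \cite{KLS86,Liese}. In particular, the form of our upper bound, the square root of an exponential moment, is that of an estimate in \cite{KLS86}. The author in \cite{Bal} gives related identities in terms of visit counts for bandits and MDPs, which amount to a change of measure to the normalized geometric mean of the kernels. A derivation of \cite[Theorem 1]{DSYXT} from these results still has to pass to the informative MDP. We keep the idea of a change of measure, but use the harmonic mean, which leads there directly. For equal weights, the mass that this mean loses is the classical Le Cam divergence \cite{LC}.

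\paragraph*{Contributions}
The criterion is due to \cite{DSYXT}. What we add is the following.
\begin{enumerate}
\item We prove both directions by one chain of inequalities. The tools are the inequality between the harmonic and arithmetic means, the Cauchy--Schwarz inequality for finite sums, and bounded convergence. The proof invokes none of the results reviewed above and needs no law of large numbers, martingale, end component, or transfer lemma.
\item We obtain bounds on the probability of error at every finite time in terms of the informative MDP alone. We also cover policies that use actions discarded by the preprocessing in \cite{DSYXT}.
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sec:prelim} sets up the detection problem. Section~\ref{sec:binary} compares the probabilities of a single history and states the theorem. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:main} proves the theorem by summing the comparison.

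\paragraph*{Notation}
We write $\mathbf{1}_{\{\cdot\}}$ for the indicator function. We set $0/0=0$, and $x^{\infty}=0$ for $x\in(0,1)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDPs and binary MMDPs}

\begin{definition}[MDP and binary MMDP]
An MDP $(\mathcal{S},\mathcal{A},\delta,s_{\init})$ has a finite state set $\mathcal{S}$, a finite nonempty action set $\mathcal{A}_s$ at each state $s$, a distribution $\delta(\cdot\,|\,s,a)$ on $\mathcal{S}$ for each $a\in\mathcal{A}_s$, and an initial state $s_{\init}$. A binary multi-model MDP (MMDP) $\mathcal{M}=\{M_1,M_2\}$ consists of two MDPs $M_i=(\mathcal{S},\mathcal{A},\delta_i,s_{\init})$.
\end{definition}

Let $\mathcal{H}_t$ be the finite set of histories $h=(s_0,a_0,\dots,s_t)$ with $s_0=s_{\init}$ and $a_\tau\in\mathcal{A}_{s_\tau}$. A policy $\bm{\pi}$ assigns to each history a distribution over the actions at its last state. Together with a kernel $\delta$, it induces a probability measure on infinite histories under which the prefix $h\in\mathcal{H}_t$ has probability
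\begin{equation}\label{eq:product}
\PP(h)=\prod_{\tau=0}^{t-1}
\pi_\tau(a_\tau\,|\,s_0,a_0,\dots,s_\tau)\,
\delta(s_{\tau+1}\,|\,s_\tau,a_\tau).
\end{equation}
We fix an arbitrary policy throughout and write $\PP_i$ for the measure it induces in $M_i$.

\subsection{Asymptotically perfect detection}

Let $\theta\in(0,1)$ be the true prior probability of $M_1$, and let $q\in(0,1)$ be its estimate. The maximum a posteriori rule compares $q\PP_1(h)$ with $(1-q)\PP_2(h)$. As in \cite[Eq. (2)]{DSYXT}, its probability of error is
\begin{multline}\label{eq:error}
P_{\mathrm{error}}(t,q,\theta)=\sum_{h\in\mathcal{H}_t}\Big(
\theta\,\PP_1(h)\mathbf{1}_{\{q\PP_1(h)\leq(1-q)\PP_2(h)\}}\\
+(1-\theta)\,\PP_2(h)\mathbf{1}_{\{q\PP_1(h)\geq(1-q)\PP_2(h)\}}\Big).
\end{multline}
This formula charges ties to both models. Nothing below changes if ties are broken instead. The policy \emph{achieves APD} if \eqref{eq:error} tends to zero as $t\to\infty$ for all $q,\theta\in(0,1)$.

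Let $\mathcal{C}_t=\{h\in\mathcal{H}_t\,|\,\PP_1(h)\PP_2(h)>0\}$ be the set of histories common to the two models. The overlap and the Bhattacharyya coefficient are, respectively,
\begin{align*}
V(t)&=\sum_{h\in\mathcal{C}_t}\min\{\PP_1(h),\PP_2(h)\},\\
B(t)&=\sum_{h\in\mathcal{C}_t}\sqrt{\PP_1(h)\PP_2(h)}.
\end{align*}
Termwise, $V(t)\leq B(t)$. The next fact is standard.

\begin{lemma}[APD and the overlap]\label{lem:overlap}
The policy achieves APD if and only if $V(t)\to0$.
\end{lemma}
\begin{proof}
Fix $h$ and let $m=\min\{\PP_1(h),\PP_2(h)\}$. At least one indicator in \eqref{eq:error} equals one. If the first does, then $m\leq\PP_1(h)\leq m/q$. If the second does, then $m\leq\PP_2(h)\leq m/(1-q)$. Summing over $h$ shows that \eqref{eq:error} lies between $\min\{\theta,1-\theta\}V(t)$ and $\big(\frac{\theta}{q}+\frac{1-\theta}{1-q}\big)V(t)$.
\end{proof}

\section{Detection of Binary MMDPs}\label{sec:binary}

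\subsection{Informative pairs and the informative MDP}

We recall from \cite{DSYXT} the objects that appear in the criterion.

\begin{definition}[Informative and revealing pairs]
A pair $(s,a)$ is revealing if $\delta_1(\cdot\,|\,s,a)$ and $\delta_2(\cdot\,|\,s,a)$ have disjoint supports. It is informative if these distributions differ and their supports meet. The informative pairs form the set $\ISA$.
\end{definition}

\begin{definition}[Informative MDP]\label{def:informative}
Fix any $\gamma\in(0,1)$. The informative MDP $M^{\I}$ starts at $s_{\init}$. It has the states and actions of $\mathcal{M}$ and two further absorbing states $\bot_1,\bot_2$, with single actions $a^{\bot_1},a^{\bot_2}$. For $s\in\mathcal{S}$, the distribution $\delta^{\I}(\cdot\,|\,s,a)$ is obtained from
\[
\gamma\,\delta_1(\cdot\,|\,s,a)+(1-\gamma)\,\delta_2(\cdot\,|\,s,a)
\]
by moving to $\bot_i$ the mass of all successors that are possible only in $M_i$. We set $\ISAp=\ISA\cup\{(\bot_1,a^{\bot_1}),(\bot_2,a^{\bot_2})\}$.
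\end{definition}

The policy extends to $M^{\I}$ by taking the only available action at $\bot_i$. We denote the resulting measure and expectation by $\PP_{\I}$ and $\EE_{\I}$. Let $N_t$ count the steps $\tau<t$ with $(s_\tau,a_\tau)\in\ISAp$, and let $N=\lim_{t\to\infty}N_t$. Since $\ISAp$ is finite, $N=\infty$ exactly when some pair in $\ISAp$ occurs infinitely often.

\subsection{The harmonic MDP}

For a transition $(s,a,s')$ of $\mathcal{M}$, write $p_i=\delta_i(s'\,|\,s,a)$. The weighted harmonic mean of $p_1$ and $p_2$ satisfies
\begin{equation}\label{eq:means}
\eta(s'\,|\,s,a):=\frac{p_1p_2}{\gamma p_1+(1-\gamma)p_2}
\leq(1-\gamma)p_1+\gamma p_2 .
\end{equation}
The inequality is strict when $p_1\neq p_2$, because the two sides differ by $\gamma(1-\gamma)(p_1-p_2)^2/(\gamma p_1+(1-\gamma)p_2)$. The right side sums to one over $s'$. Hence, for every $(s,a)\in\ISA$,
\[
r(s,a):=\sum_{s'\in\mathcal{S}}\eta(s'\,|\,s,a)\in(0,1),
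\]
where the sum is positive because the supports meet.

\begin{definition}[Harmonic MDP]
The harmonic MDP $(\mathcal{S},\mathcal{A},\delta^{\Hm},s_{\init})$ has $\delta^{\Hm}=\eta/r$ at informative pairs and $\delta^{\Hm}=\delta_1$ at all other pairs. We write $\PP_{\Hm}$ for the measure that the policy induces in it.
\end{definition}

By finiteness, we can fix $c,\rho\in(0,1)$ such that every positive value of $\delta_1$ and $\delta_2$ is at least $c$, and $r\leq\rho$ on $\ISA$. Neither constant depends on the policy.

\begin{lemma}[Comparison along one history]\label{lem:history}
For every $h\in\mathcal{C}_t$ and $i\in\{1,2\}$,
\begin{align}
\PP_i(h)&\geq c^{N_t(h)}\,\PP_{\I}(h),\label{eq:lower}\\
\PP_1(h)\PP_2(h)&\leq\rho^{N_t(h)}\,\PP_{\I}(h)\PP_{\Hm}(h).\label{eq:upper}
\end{align}
\end{lemma}
\begin{proof}
Let $p_1,p_2,p_{\I},p_{\Hm}$ be the probabilities of a transition $(s,a,s')$ of $h$ under the four kernels. Since $p_1p_2>0$, the pair $(s,a)$ is not revealing, and $p_{\I}=\gamma p_1+(1-\gamma)p_2$. If the pair is not informative, the four numbers are equal. If it is informative, then
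\[
p_i\geq c\geq c\,p_{\I},\qquad
p_1p_2=r(s,a)\,p_{\I}p_{\Hm}\leq\rho\,p_{\I}p_{\Hm}.
\]
The policy factors in \eqref{eq:product} are the same for all four MDPs, so multiplying along $h$ gives both claims.
\end{proof}

The following example shows what the harmonic MDP contributes. It is not used in the proof.

\begin{example}[An informative pair with a neutral outcome]
Take three states, one action, $s_{\init}=1$ and $\gamma=\frac12$. At every state, let $\delta_1=(0.5,0.4,0.1)$ and $\delta_2=(0.5,0.1,0.4)$. The history that stays at state $1$ has $N_t=t$, and yet $\PP_1=\PP_2=\PP_{\I}=2^{-t}$ on it. A comparison with $\PP_{\I}$ alone therefore gains nothing along this history. On the other hand, $r=\frac{41}{50}$ and $\delta^{\Hm}=(\frac{25}{41},\frac{8}{41},\frac{8}{41})$, so \eqref{eq:upper} holds with equality for $\rho=\frac{41}{50}$. Normalization spreads the loss of mass over all outcomes of an informative pair, including those on which the models agree.
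\end{example}

\subsection{The criterion for APD}

The first assertion below is \cite[Theorem 1]{DSYXT}.

\begin{theorem}[Criterion for APD and finite-time bounds]\label{thm:main}
Let $\mathcal{M}$ be a binary MMDP, $M^{\I}$ any of its informative MDPs, and $\bm{\pi}$ any history-dependent randomized policy. Then $\bm{\pi}$ achieves APD if and only if
\begin{equation}\label{eq:criterion}
\PP_{\I}(\text{some pair in }\ISAp\text{ occurs infinitely often})=1.
\end{equation}
Moreover, for every $t\geq0$,
\begin{equation}\label{eq:sandwich}
\EE_{\I}\big[c^{N}\big]\leq V(t)\leq B(t)\leq\sqrt{\EE_{\I}\big[\rho^{N_t}\big]}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We close the section with two comments.

\begin{remark}[Actions at revealing states]
At a state that has a revealing pair, the preprocessing in \cite{DSYXT} keeps one revealing action and deletes the other actions. Definition~\ref{def:informative} deletes nothing, and on the retained actions it gives the same kernel as \cite[Definition 5]{DSYXT}. Every policy of the pruned informative MDP thus induces the same measure $\PP_{\I}$ under both definitions. Theorem~\ref{thm:main} therefore contains the original statement, and it applies to the remaining policies of $\mathcal{M}$ as well.
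\end{remark}

\begin{remark}[Choice of the mean]
Normalizing the geometric mean $\sqrt{\delta_1\delta_2}$ expresses $B(t)$ as an expectation under a new measure, whose recurrence behavior must then be compared with that of $\PP_{\I}$. The harmonic mean is the quotient $\delta_1\delta_2/\delta^{\I}$, so $\PP_{\I}$ appears in \eqref{eq:upper} from the start. The only further fact needed about $\PP_{\Hm}$ is that its total mass is one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the criterion of \cite{DSYXT} for asymptotically perfect detection of two MDPs by comparing transition probabilities one step at a time. Up to constants determined by the priors, the probability of error at time $t$ lies between $\EE_{\I}[c^N]$ and $(\EE_{\I}[\rho^{N_t}])^{1/2}$, and both bounds vanish in the limit exactly when $N=\infty$ almost surely. We made no attempt to optimize the constants. The upper bound may be a useful objective for designing policies that detect quickly.

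\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A history of $M^{\I}$ up to step $t$ that has positive probability and avoids $\bot_1$ and $\bot_2$ uses only transitions possible in both models, so it belongs to $\mathcal{C}_t$. Once $\bot_1$ or $\bot_2$ is entered, $N=\infty$ and $c^N=0$ almost surely. Since $N\geq N_t$, this gives the first inequality in the chain
\begin{align*}
\EE_{\I}\big[c^N\big]
&\leq\sum_{h\in\mathcal{C}_t}c^{N_t(h)}\,\PP_{\I}(h)\\
&\leq V(t)\leq B(t)&&\text{by \eqref{eq:lower}}\\
&\leq\sum_{h\in\mathcal{C}_t}\sqrt{\rho^{N_t(h)}\,\PP_{\I}(h)}\,\sqrt{\PP_{\Hm}(h)}
&&\text{by \eqref{eq:upper}}\\
&\leq\sqrt{\EE_{\I}\big[\rho^{N_t}\big]}.
\end{align*}
The last step is the Cauchy--Schwarz inequality together with $\sum_{h\in\mathcal{C}_t}\PP_{\Hm}(h)\leq1$. This proves \eqref{eq:sandwich}.

Condition \eqref{eq:criterion} says that $\PP_{\I}(N=\infty)=1$. If it holds, the right end of the chain tends to zero by bounded convergence. If it fails, the left end is a positive number independent of $t$. Thus $V(t)\to0$ if and only if \eqref{eq:criterion} holds, and Lemma~\ref{lem:overlap} completes the proof.\hfill$\square$

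\end{document}
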